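# Two User Secure Computation with One Output: A Short Proof of the Asymptotic Characterization and Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semi-honest users hold i.i.d. inputs over finite alphabets. One of them has to output a randomized function of the inputs, and privacy is required against both. Data (2016) showed that this is possible with asymptotic security exactly when it is possible with perfect security, and that the optimal rate is then a conditional entropy. We give a short proof, valid for every input distribution and any number of rounds. Both converses come from bounding one mutual information from below and from above. The proof needs a single lemma, which we derive from Pinsker's inequality and the chain rule. It uses no cardinality bounds, no compactness, and no prior characterization of perfect security.

## I. Introduction

In secure computation, users who do not trust each other evaluate a function of their joint data, and each should learn only what its own input and output reveal. For two users on a noiseless link, not every function can be computed in this way. Kilian [1] determined which randomized functions can be computed with perfect security when only one user has an output. Data [2] extended this to arbitrary input distributions. He then showed that the answer does not change for long blocks with vanishing error and vanishing leakage per symbol, and he found the optimal rate [2, Theorems 4 and 5].

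The converse in [2] takes five lemmas. It single-letterizes each security condition, bounds an auxiliary alphabet by Carathéodory's theorem, obtains a perfectly secure limit by compactness, and applies the characterization of perfect security. For the rate, it further shows that a constrained minimum is right continuous and evaluates that minimum. Data, Kurri, Ravi and Prabhakaran [3] later treated the more general problem in which both users have outputs, for each fixed number of rounds. They too single-letterize the protocol and pass to a perfectly secure limit.

Another line of work studies the common part of two random variables, introduced by Gács and Körner [4]. It has been applied to secure computation in [5], [6], among others, and our lemma belongs to this line. Its zero-leakage case is the double Markov property [7, Problem 16.25], whose proof by paths also appears in [2, Theorem 1] and [8]. Our passage from one copy to many adapts the additivity argument for the region of tension [5], as presented in [8]. When the common part is constant, Makarychev and Makarychev [9, Theorems 2 and 3] prove a sharper, linear bound by a much longer argument.

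In this paper we reprove the theorem of [2] for semi-honest users, with privacy against both and an output only for Bob. The simplification is that we never construct a single-letter protocol. In Section III we instead estimate how much the transcript tells Bob about Alice's input. Correctness gives a lower bound, which is the usual cut-set bound (cf. [3, Remark 7]), and privacy gives an upper bound. The lower bound yields the rate, and comparing the two yields the characterization, for perfect and asymptotic security at once. The achievability scheme is that of [2]. The lemma is proved in the Appendix. We do not revisit the separate results of [2] on chromatic entropy and on privacy against Alice alone.

## II. Preliminaries

**Notation.** Logarithms are to base 2, and $h$ is the binary entropy function. We write $V_i^j=(V_i,\dots,V_j)$ and $V^j=V_1^j$. A problem is a pair $(p_{XY},p_{Z|XY})$ over finite alphabets $\mathcal X,\mathcal Y,\mathcal Z$, and $p_{XYZ}=p_{XY}p_{Z|XY}$. Symbols of probability zero are removed from the alphabets, but $p_{XY}$ need not have full support.

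**Protocol.** Alice holds $X^n$ and Bob holds $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. with law $p_{XY}$. Using private coins, they exchange messages for any number of rounds. Each message comes from a binary prefix-free code determined by the earlier messages. The transcript is $M$, and Bob's output is $\hat Z^n\in\mathcal Z^n$. The converse uses only two standard properties of this model:

$$I(X^n;\hat Z^n|M,Y^n)=0,\qquad H(M)\le \mathbb E|M|. \tag{1}$$

The first holds because $p(m,\hat z^n|x^n,y^n)$ is the product of a function of $(m,x^n)$ and a function of $(m,y^n,\hat z^n)$. The second holds because the transcripts form a prefix-free set.

**Tools.** We use four textbook results [7].

- *Maximal coupling.* Laws $P,Q$ can be coupled so that the two samples differ with probability $\frac12\|P-Q\|_1$.
- *Fano's inequality.* If $V$ takes at most $q$ values and can be guessed from $W$ with error probability at most $\gamma\le\frac12$, then $H(V|W)\le h(\gamma)+\gamma\log q$.
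- *Pinsker's inequality.* $\|P-Q\|_1^2\le 2D(P\|Q)$.
- *Slepian–Wolf coding* [10]. Let $(K_i,Y_i)$ be i.i.d. over finite alphabets and let $R>H(K|Y)$. There are maps $f_n$ into $\{0,1\}^{\lfloor nR\rfloor}$ and $g_n$ with $\Pr[g_n(f_n(K^n),Y^n)\ne K^n]\to0$.

## III. Privacy against Both Users, with Output at Bob

### A. Security and Equivalence Classes

The following two definitions are those of [2].

**Definition 1.** A protocol of block length $n$ is *$\epsilon$-secure* if

$$\|p_{X^nY^n\hat Z^n}-p_{XYZ}^{\otimes n}\|_1\le\epsilon, \tag{2}$$

$$I(M;Y^n,\hat Z^n|X^n)\le n\epsilon, \tag{3}$$

$$I(M;X^n|Y^n,\hat Z^n)\le n\epsilon. \tag{4}$$

A problem is computable with *perfect security* if it has a $0$-secure protocol with $n=1$. It is computable with *asymptotic security* if it has an $\epsilon$-secure protocol for every $\epsilon>0$. A rate $R$ is *achievable* if these protocols can be chosen with $\mathbb E|M|\le nR$. The infimum of the achievable rates is $R^{\mathrm{AS}}$.

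Our converse holds for every $n$, and our scheme works for all large $n$. So it does not matter how the block length is quantified in the definition of asymptotic security.

Let $\mathcal S$ be the support of $p_{XYZ}$.

**Definition 2.** Write $x\sim x'$ if $(x,y,z)$ and $(x',y,z)$ both lie in $\mathcal S$ for some $(y,z)$. Let $\mathcal X_1,\dots,\mathcal X_k$ be the classes of the equivalence relation generated by $\sim$. Let $K$ be the class of $X$, which is called $X_{\mathrm{EQ}}$ in [2]. The set $\mathcal X_j\times\mathcal Y$ is *column monochromatic* if, for each $y$, the law $p_{Z|XY}(\cdot|x,y)$ is the same for all $x\in\mathcal X_j$ with $p_{XY}(x,y)>0$.

Put

$$S=(X,Y,Z),\qquad A=X,\qquad B=(Y,Z),\qquad \Delta=I(X;Z|K,Y).$$

Thus $A$ and $B$ are what Alice and Bob are entitled to know. Call two points of $\mathcal S$ *adjacent* if they have the same value of $A$ or the same value of $B$. Definition 2 gives three facts.

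**(a)** $K$ is a function of $A$. It is also a function of $B$, because all $x$ that occur with a given $(y,z)$ are related by $\sim$.

**(b)** Any two points $(x,b),(x',b')\in\mathcal S$ with the same value of $K$ are joined by a path of adjacent points. Indeed, a chain $x=x_1\sim\dots\sim x_l=x'$ with witnesses $b_1,\dots,b_{l-1}$ gives the path $(x_1,b),(x_1,b_1),(x_2,b_1),(x_2,b_2),\dots,(x_l,b')$.

**(c)** Every $\mathcal X_j\times\mathcal Y$ is column monochromatic if and only if $\Delta=0$. Both statements say that the law of $Z$ given $(X,Y)$ depends only on $(K,Y)$.

The next lemma says that a random variable which tells each user little that is new depends on the data almost only through the classes. Let $N=|\mathcal S|$, $\mu=\min_{s\in\mathcal S}p_{XYZ}(s)$ and $c=3N^2/\sqrt\mu$.

**Lemma 1.** *Let $S^n$ be i.i.d. with law $p_{XYZ}$, and let $M$ be any discrete random variable jointly distributed with $S^n$. Put $L=I(M;S^n|A^n)+I(M;S^n|B^n)$. Then*

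$$I(M;S^n|K^n)\le c\sqrt{nL}.$$

The proof is in the Appendix.

### B. Characterization and Rate

**Theorem 1** ([2, Theorems 1, 4 and 5]). *For any problem $(p_{XY},p_{Z|XY})$ over finite alphabets, with security as in Definition 1, the following are equivalent:*

1. *It is computable with perfect security.*
2. *It is computable with asymptotic security.*
3. *Every $\mathcal X_j\times\mathcal Y$ is column monochromatic.*

*When they hold, $R^{\mathrm{AS}}=H(K|Y)$.*

*Proof.* The implication 1 ⇒ 2 is immediate.

**Converse: 2 ⇒ 3, and $R^{\mathrm{AS}}\ge H(K|Y)$.** Take an $\epsilon$-secure protocol with $\epsilon\le1$, and put

$$\delta=h(\epsilon/2)+(\epsilon/2)\log|\mathcal Z|.$$

We first replace Bob's output by an ideal one. For each $(x^n,y^n)$, take a maximal coupling of the conditional law of $\hat Z^n$ with $\prod_i p_{Z|XY}(\cdot|x_i,y_i)$. Draw $Z^n$ given $(X^n,Y^n,\hat Z^n)$ according to this coupling. Then $S^n=(X^n,Y^n,Z^n)$ is exactly i.i.d., and $\Pr[Z^n\ne\hat Z^n]\le\epsilon/2$ by (2).

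By Fano's inequality, $H(Z^n|\hat Z^n)$ and $H(\hat Z^n|Z^n)$ are at most $n\delta$. Exchanging $\hat Z^n$ for $Z^n$, on either side of the conditioning bar, therefore changes a conditional entropy by at most $n\delta$. So it changes each mutual information in (1), (3) and (4) by at most $2n\delta$. With $L$ as in Lemma 1, this gives

$$I(X^n;Z^n|M,Y^n)\le2n\delta,\qquad L\le n(2\epsilon+4\delta). \tag{5}$$

Now we bound $I(M;X^n|Y^n)$ from below:

$$
\begin{aligned}
I(M;X^n|Y^n)&=I(M,Z^n;X^n|Y^n)-I(X^n;Z^n|M,Y^n)\\
&\ge nI(X;Z|Y)-2n\delta\\
&=n\big(H(K|Y)+\Delta-2\delta\big).
\end{aligned}\tag{6}
$$

The last step uses both parts of (a). Since $K$ is a function of $X$, we have $I(X;Z|Y)=I(K;Z|Y)+\Delta$. Since $K$ is a function of $(Y,Z)$, we have $I(K;Z|Y)=H(K|Y)$.

Next we bound the same quantity from above, using Lemma 1 and (5) in the last step:

$$
\begin{aligned}
I(M;X^n|Y^n)&=I(M;K^n|Y^n)+I(M;X^n|K^n,Y^n)\\
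&\le nH(K|Y)+I(M;S^n|K^n)\\
&\le n\big(H(K|Y)+c\sqrt{2\epsilon+4\delta}\,\big).
\end{aligned}\tag{7}
$$

By (1), it is also at most $H(M)\le\mathbb E|M|$. Comparing these two upper bounds with (6) gives

$$\Delta\le2\delta+c\sqrt{2\epsilon+4\delta},\qquad \frac1n\mathbb E|M|\ge H(K|Y)-2\delta .$$

Neither right-hand side depends on $n$, and $\delta\to0$ as $\epsilon\to0$. Hence $\Delta=0$, which is statement 3 by (c), and every achievable rate is at least $H(K|Y)$.

**Achievability: 3 ⇒ 1, and $R^{\mathrm{AS}}\le H(K|Y)$.** Alice sends $M=f(K^n)$, and Bob forms an estimate $\hat K^n=g(M,Y^n)$, for maps $f,g$ chosen below. Bob draws the $\hat Z_i$ independently from $p_{Z|KY}(\cdot|\hat K_i,Y_i)$, using a fixed symbol where this law is undefined. Let $\gamma=\Pr[\hat K^n\neq K^n]$, and suppose $\gamma\le\frac12$.

- *Correctness.* The event $\hat K^n=K^n$ is determined by the inputs. For inputs in this event, statement 3 shows that $\hat Z^n$ has exactly the required conditional law. So the left side of (2) is at most $2\gamma$.
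- *Privacy against Alice.* $M$ is a function of $X^n$, so the left side of (3) is zero.
- *Privacy against Bob.* When $\hat K^n=K^n$, every $(X_i,Y_i,\hat Z_i)$ lies in $\mathcal S$, so by (a) we can read $K^n$ off $(Y^n,\hat Z^n)$. As $M$ is a function of $K^n$, Fano's inequality bounds the left side of (4) by
$$H(K^n|Y^n,\hat Z^n)\le h(\gamma)+n\gamma\log k.$$

Taking $n=1$ and sending $K$ itself gives $\gamma=0$, and hence perfect security. For any $R>H(K|Y)$, the Slepian–Wolf maps give $|M|\le nR$ and $\gamma\to0$ as $n\to\infty$. So $R$ is achievable. ∎

**Remark 1.** If a protocol is exactly correct, we may take $Z^n=\hat Z^n$, and the same comparison gives $n\Delta\le c\sqrt{nL}$. When statement 3 fails, the left sides of (3) and (4) for such a protocol therefore sum to at least $n(\Delta/c)^2>0$, at every block length.

## Appendix: Proof of Lemma 1

**One copy.** Let $n=1$ and write $p=p_{XYZ}$. For $s\in\mathcal S$ and $F\in\{A,B,K\}$, let $P_s$ be the law of $M$ given $S=s$, and let $P_s^F$ be its law given $F=F(s)$. Since $F$ is a function of $S$,

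$$I(M;S|F)=\sum_{s\in\mathcal S}p(s)\,D(P_s\|P_s^F). \tag{8}$$

For $F\in\{A,B\}$, each divergence in (8) is at most $L/\mu$. Pinsker's inequality then gives

$$\|P_s-P_s^F\|_1\le\tau:=\sqrt{2L/\mu}.$$

Adjacent points $s,s'$ have $P_s^F=P_{s'}^F$ for one of these two choices of $F$, so $\|P_s-P_{s'}\|_1\le2\tau$. By (b), points with $K(s)=K(s')$ are joined by a path, and a shortest one has fewer than $N$ steps. Such points therefore satisfy $\|P_s-P_{s'}\|_1\le2N\tau$.

The law $P_s^K$ is an average of the $P_{s'}$ with $K(s')=K(s)$, in which $P_s$ has weight at least $p(s)$. Hence

$$\|P_s-P_s^K\|_1\le2N\tau,\qquad p(s)P_s\le P_s^K .$$

Using $\log t\le(t-1)\log e$ and summing over the $m$ with $P_s(m)>0$, we get

$$
\begin{aligned}
p(s)D(P_s\|P_s^K)&\le\log e\sum_m\frac{p(s)P_s(m)}{P_s^K(m)}\big(P_s(m)-P_s^K(m)\big)\\
&\le\frac{\log e}{2}\,\|P_s-P_s^K\|_1\le2N\tau .
\end{aligned}
$$

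The second inequality holds because the fraction lies in $[0,1]$ and the positive differences sum to half the $L_1$ distance. Summing over $s$ in (8) gives $I(M;S|K)\le2N^2\tau\le c\sqrt L$.

**Many copies.** Put $U_i=(M,S^{i-1},K_{i+1}^n)$. For each $F\in\{A,B,K\}$, fact (a) shows that $(U_i,F_i)$ is a function of $(M,S^{i-1},F^n)$. Since $S^n$ is i.i.d.,

$$
\begin{aligned}
I(M;S^n|F^n)&=\sum_{i=1}^n\big[H(S_i|F_i)-H(S_i|M,S^{i-1},F^n)\big]\\
&\ge\sum_{i=1}^n I(U_i;S_i|F_i).
\end{aligned}\tag{9}
$$

For $F=K$ the two tuples determine each other, so (9) is an equality. Let $L_i=I(U_i;S_i|A_i)+I(U_i;S_i|B_i)$. Then (9) for $F=A$ and $F=B$ gives $\sum_iL_i\le L$. Applying the one-copy case to each pair $(U_i,S_i)$, and then the Cauchy–Schwarz inequality, we obtain

$$I(M;S^n|K^n)=\sum_{i=1}^nI(U_i;S_i|K_i)\le c\sum_{i=1}^n\sqrt{L_i}\le c\sqrt{nL}.\qquad\blacksquare$$
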